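# Asymptotically Exact and Simultaneous Sensitivity Analysis via the Ordinary Percentile Bootstrap under Distributional Bounds on Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust marginal sensitivity model allows a fraction δ of each treatment group to be arbitrarily confounded. The augmented percentile bootstrap for this model resamples the estimating equations but counts the confounded units in the original sample. We ask what this choice costs, and whether simultaneous inference requires it. We show that the resulting interval does not shrink to the estimated bounds. It converges to a Poisson-weighted version of them, which contains the bounds at 1.58δ and can be wider by an unbounded factor. We then show that, for continuous outcomes with full support, the ordinary percentile bootstrap avoids this loss without any augmentation or splitting of the error level. It covers each population bound with asymptotically exact probability, uniformly over restrictions on the distribution of confounding strength, including restrictions that shrink to no confounding. Its intervals are also simultaneously valid over all such restrictions, and hence over all population quantiles of confounding strength. Without the outcome condition, coverage can be arbitrarily close to zero.

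**Keywords**: overlap weights; extreme confounding; simultaneous inference; optimal transport; bootstrap consistency

## 1. Introduction

An observational study supports a causal conclusion only if hidden confounding cannot plausibly explain its findings. A sensitivity analysis restricts the confounding and reports an interval that is valid under the restriction. Since the right restriction is unknown, investigators report many intervals, and readers use those whose assumptions they believe. Two properties are then desirable. Each interval should exceed the corresponding bounds by no more than sampling error requires, and the intervals under all correct restrictions should cover the effect together.

For the marginal sensitivity model of Tan (2006), Zhao et al. (2019) introduced percentile bootstrap intervals. Dorn and Guo (2023) justified such intervals under balancing constraints for continuous outcomes. Bonvini and Kennedy (2022) instead bounded the proportion of confounded units. Inference across many sensitivity parameters can be based on uniform bands with enlarged critical values (Masten and Poirier 2020). In matched studies, Wu and Li (2025) showed that no enlargement is needed across the sample quantiles of hidden bias.

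Cui and Li (2025) bounded the confounding strength for all but a fraction of each group, and studied the overlap-weighted effect. Their augmented percentile bootstrap departs from the ordinary one in three ways. It enlarges the bound on the strength, it counts the exceptional units in the original sample, and it spends part of the error level on predicting that count. Their simultaneous guarantee concerns sample quantiles, and population quantiles require a further inferential step.

In this paper we first identify the limit of their interval. Because the count ignores the bootstrap multiplicities, the optimization treats the most frequently resampled units as exceptional. This produces a loss that does not vanish with the sample size (Theorem 1). We then prove that all three departures can be dropped for continuous outcomes with full support. The ordinary bootstrap is asymptotically exact under an arbitrary bound on the distribution of confounding strength (Theorem 2), and simultaneously valid at the population level (Theorem 3).

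Our proofs build on several earlier ideas. The reduction of simultaneous validity to the true confounder follows Wu and Li (2025) and Cui and Li (2025). The expansion of an optimal value follows Shapiro (1991). From optimal transport we borrow the link between connected support and unique potentials (del Barrio and Loubes 2019), and the principle that the simpler marginal controls the entropy (Hundrieser et al. 2024).

The closest limit theorem is that of Hundrieser et al. (2023). It allows estimated costs on compact spaces and gives Gaussian limits when the optimizers are unique; see also Franguridi and Liu (2025) and Kono (2026). Here the data are unbounded, and uniqueness must be proved for an arbitrary unknown marginal, including uniqueness of the balance multipliers. We also treat the limit of no confounding, where those multipliers need not stay bounded.

## 2. Framework and notation

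### 2.1. Potential outcomes, propensity scores, and the estimand

Consider $n$ i.i.d. units with potential outcomes $Y(1),Y(0)$, binary treatment $Z$, covariates $X$ and unmeasured confounder $U$. We observe $O=(X,Z,Y)$, where $Y=Y(Z)$. Let $\pi_z=\mathbb P(Z=z)>0$ and $\chi_z=2z-1$, and write $\mathbb E_z$ for expectation given $Z=z$.

**Assumption 1.** The potential outcomes are integrable and independent of $Z$ given $(X,U)$. The true propensity score $e_\star=\mathbb P(Z=1\mid X,U)$ lies in $(0,1)$ with positive probability.

The overlap-weighted effect is
$$\tau_{\rm o}=\frac{\mathbb E[e_\star(1-e_\star)\{Y(1)-Y(0)\}]}{\mathbb E\{e_\star(1-e_\star)\}}.$$
For the weight $\omega^\star=|Z-e_\star|$ and any integrable function $g$ of $X$, we have (Li et al. 2018)
$$\sum_z\chi_z\frac{\mathbb E_z(\omega^\star Y)}{\mathbb E_z(\omega^\star)}=\tau_{\rm o},\qquad \sum_z\chi_z\frac{\mathbb E_z(\omega^\star g)}{\mathbb E_z(\omega^\star)}=0.\tag{1}$$

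The working propensity model is $\sigma(\beta^\top S)$, where $\sigma(t)=1/(1+e^{-t})$ and $S=s(X)$ contains an intercept. It may be misspecified. As Cui and Li (2025) recommend, the balanced covariates $g$ form a subvector, possibly empty, of the remaining coordinates of $S$. Let $\eta=-\chi_Z\beta^\top S$, and call $q=\sigma(\eta)$ the nominal weight.

**Condition 1.** (i) $\mathbb E(|Y|+\|S\|)^r<\infty$ for some $r>4$. (ii) The population logistic score equation has a root $\beta_0$, and $\mathbb E_z(SS^\top)$ is positive definite for $z=0,1$.

**Condition 2.** Given $(X,Z)$, the distribution function of $Y$ is continuous and strictly increasing on $\mathbb R$.

Both conditions concern only the observed data.

### 2.2. Sensitivity models for the distribution of confounding strength

The confounding strength is $T^\star=|\operatorname{logit}e_\star-\beta_0^\top S|\in[0,\infty]$. A *profile* is a pair $\mu=(\mu_1,\mu_0)$ of distributions on $[0,\infty]$. The true profile $\mu^\star$ consists of the laws of $T^\star$ in the two groups. Write $\mu\preceq\mu'$ if $\mu_z$ is stochastically no larger than $\mu'_z$ for both $z$.

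A *sensitivity model* is any set $\mathcal M$ of profiles, and it holds if $\mu^\star\in\mathcal M$. The robust marginal sensitivity model states that $\mu^\star\preceq\mu_{\Lambda,\delta}$, where the $z$th component of $\mu_{\Lambda,\delta}$ has mass $1-\delta_z$ at $\log\Lambda_z$ and mass $\delta_z$ at $\infty$. Other models bound several quantiles at once, or the moments or tails of $T^\star$ in each group.

Call $\mu$ *proper* if $\mu_z\{\infty\}<1$ for both $z$. Every proper profile, including $\mu^\star$, belongs to one of the weakly compact sets
$$\mathcal K_M=\{\mu:\ \mu_z[0,M]\ge 1/M,\ z=0,1\},\qquad M\ge1.$$

### 2.3. Sensitivity bounds and two ways to bootstrap them

We treat upper bounds throughout. Lower bounds follow on replacing $Y$ by $-Y$.

Let $F_z$ be a law of $(S,Y,K)$, where $K\ge0$ is a multiplicity. A weight $\omega$ for group $z$ is *admissible* if it is defined jointly with $(S,Y,K)\sim F_z$ and some $T\sim\mu_z$ so that
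$$\sigma(\eta-T)\le\omega\le\sigma(\eta+T).$$
With expectations under these joint laws, define
$$(A,G)=\sum_z\chi_z\frac{\mathbb E_z\{K\omega\,(Y,g)\}}{\mathbb E_z(K\omega)},\qquad \mathcal T(F,\beta,\mu)=\sup\{A:\ G=0\}.\tag{2}$$

Let $(k_1,\ldots,k_n)$ be the multinomial bootstrap counts. Let $\hat\beta$ and $\hat\beta_{\mathsf b}$ be the logistic fits in the sample and in the resample. We use five instances of (2).

| Value | Law $F_z$ | Coefficient |
|---|---|---|
| $\bar\tau(\mu)$ | population law in group $z$, with $K=1$ | $\beta_0$ |
| $\hat\tau(\mu)$ | empirical law of group $z$, with $K=1$ | $\hat\beta$ |
| $\hat\tau_{\mathsf b}(\mu)$ | empirical law of group $z$ in the resample, with $K=1$ | $\hat\beta_{\mathsf b}$ |
| $\hat\tau^{\rm aug}_{\mathsf b}(\mu)$ | empirical law of $(S_i,Y_i,k_i)$ over the original group $z$ | $\hat\beta_{\mathsf b}$ |
| $\bar\tau^{\rm Poi}(\mu)$ | population law in group $z$, with independent $K\sim\text{Poisson}(1)$ | $\beta_0$ |

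A value is set to $\infty$ if $\mu$ is improper or the logistic fit does not exist. Let $\mathrm U_\alpha(\mu)$ and $\mathrm U^{\rm aug}_\alpha(\mu)$ be the conditional $1-\alpha$ quantiles of $\hat\tau_{\mathsf b}(\mu)$ and $\hat\tau^{\rm aug}_{\mathsf b}(\mu)$, where $\alpha\in(0,1)$.

For $\mu=\mu_{\Lambda,\delta}$, let $\Delta_i\in[0,1]$ be the probability that unit $i$ receives a finite $T$. The two bootstrap programs then differ in one constraint per group:
$$\text{augmented: }\sum_{i:Z_i=z}\{\Delta_i-(1-\delta_z)\}\ge0,\qquad \text{ordinary: }\sum_{i:Z_i=z}k_i\{\Delta_i-(1-\delta_z)\}\ge0.\tag{3}$$
Evaluated at enlarged parameters, $\mathrm U^{\rm aug}_\alpha$ is the linear programming bound of Cui and Li (2025). Their mixed-integer version also requires $\Delta_i\in\{0,1\}$.

## 3. Limit of the augmented percentile bootstrap

**Theorem 1.** Assume Condition 1. Let $1\le\Lambda_z<\infty$ and $0\le\delta_z<1-e^{-1}$, with $\delta_1+\delta_0>0$, and suppose that $(\Lambda_n,\delta_n)\to(\Lambda,\delta)$ in probability. For every $\alpha$, with or without the integer constraints,
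$$\mathrm U_\alpha^{\rm aug}(\mu_{\Lambda_n,\delta_n})\xrightarrow{\ \mathbb P\ }\bar\tau^{\rm Poi}(\mu_{\Lambda,\delta}),\qquad\text{whereas}\qquad \hat\tau(\mu_{\Lambda,\delta})\xrightarrow{\ \mathbb P\ }\bar\tau(\mu_{\Lambda,\delta}).$$
Moreover,
$$\bar\tau^{\rm Poi}(\mu_{\Lambda,\delta})\ \ge\ \bar\tau(\mu_{\Lambda,\,\delta/(1-e^{-1})})\ \ge\ \bar\tau(\mu_{\Lambda,\delta}).\tag{4}$$
Under Condition 2, $\bar\tau(\mu_{\Lambda,\delta})$ is strictly increasing in each $\delta_z\in[0,1)$, so the last inequality is strict.

The theorem covers the binomial choice of $\delta_n$ in Cui and Li (2025). If the enlargement of $\Lambda$ is held fixed, $\Lambda$ above denotes the enlarged value. Their interval remains valid, but its distance from the estimated bounds has a positive limit that does not depend on the confidence level.

The constant in (4) arises because a fraction $e^{-1}$ of the units is absent from a resample. These units fill the quota of mildly confounded units at no cost.

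The consequence for power is of first order. Assume Condition 2, take a common $\delta$, and suppose that $\bar\tau(\mu_{\Lambda,\delta^*})=0$ for some $\delta^*\in(0,1)$. The population bound is negative for all $\delta<\delta^*$. Yet the power of the augmented procedure to detect a negative effect tends to zero whenever $\delta>(1-e^{-1})\delta^*\approx0.632\,\delta^*$.

## 4. Confidence bounds from the ordinary percentile bootstrap

### 4.1. Asymptotically exact coverage

Fix a proper profile. If it allows any confounding, Lemma A2 shows that the population multiplier $\nu$ of the constraint $G=0$ is unique. Otherwise, take $\nu=0$. Let $R_z$ be $\chi_z(Y-\nu^\top g)$ minus its worst-case weighted mean in group $z$. The worst-case weight is also unique, and has the form $\omega_z=\omega_z(S,R_z)$. Define
$$\Phi_z=\int_0^{R_z}\omega_z(S,u)\,du,\qquad \kappa_z=\mathbb E_z(\omega_z),\qquad \dot V_z=-\chi_z\mathbb E_z\{\omega_z(1-\omega_z)R_zS\}.$$
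Let $\ell=[\mathbb E\{q(1-q)SS^\top\}]^{-1}S\{Z-\sigma(\beta_0^\top S)\}$ be the influence function of $\hat\beta$, and put
$$\phi_\mu(O)=\sum_z\frac1{\kappa_z}\left\{\frac{\mathbb 1(Z=z)}{\pi_z}(\Phi_z-\mathbb E_z\Phi_z)+\dot V_z^\top\ell\right\}.\tag{5}$$

**Theorem 2.** Assume Conditions 1 and 2, and let deterministic profiles $\mu_n$ converge weakly to a proper $\mu$. Then $0<\operatorname{Var}(\phi_\mu)<\infty$, and
$$\begin{aligned}\hat\tau(\mu_n)&=\bar\tau(\mu_n)+\frac1n\sum_i\phi_\mu(O_i)+o_{\mathbb P}(n^{-1/2}),\\ \hat\tau_{\mathsf b}(\mu_n)&=\bar\tau(\mu_n)+\frac1n\sum_ik_i\phi_\mu(O_i)+o_{\mathbb P}(n^{-1/2}).\end{aligned}\tag{6}$$
Consequently, $\mathrm U_\alpha(\mu_n)-\bar\tau(\mu_n)=O_{\mathbb P}(n^{-1/2})$, and for every $M$,
$$\sup_{\mu\in\mathcal K_M}\big|\mathbb P\{\bar\tau(\mu)>\mathrm U_\alpha(\mu)\}-\alpha\big|\to0.\tag{7}$$

The profile may have atoms, gaps, heavy tails, or mass at infinity. The theorem also covers $(\Lambda_n,\delta_n)\to(1,0)$ at any rate, where the admissible weights collapse to a point. In the example at the end of Section 3, the ordinary bootstrap has power tending to one for every $\delta<\delta^*$.

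### 4.2. Simultaneous validity over all models

For a model $\mathcal M$, let $\mathrm U_\alpha(\mathcal M)=\sup_{\mu\in\mathcal M}\mathrm U_\alpha(\mu)$. For the model $\mu^\star\preceq\mu$, this is simply $\mathrm U_\alpha(\mu)$.

**Theorem 3.** Fix an observed-data law satisfying Conditions 1 and 2. Let $\mathcal P_M$ contain all laws of $(Y(1),Y(0),Z,X,U)$ that reproduce it, satisfy Assumption 1, and have $\mu^\star\in\mathcal K_M$. Then
$$\limsup_{n\to\infty}\ \sup_{\mathcal P_M}\ \mathbb P\{\tau_{\rm o}>\mathrm U_\alpha(\mathcal M)\text{ for some model }\mathcal M\text{ that holds}\}\le\alpha.$$

A reader may therefore choose among correct models after seeing the data. The proof applies (7) at the unknown $\mu^\star$. This is why Theorem 2 must cover arbitrary profiles even if only robust marginal sensitivity models are reported.

Let $\mathrm L_\alpha$ be the corresponding lower confidence bound. For $p\in(0,1]$, use common parameters in both groups and define
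$$\hat\Lambda(p)=\inf\{\Lambda\ge1:\ \mathrm L_{\alpha/2}(\mu_{\Lambda,1-p})\le0\le\mathrm U_{\alpha/2}(\mu_{\Lambda,1-p})\}.$$
Let $\Lambda^\star(p)$ be the larger of the population $p$th quantiles of $\exp(T^\star)$ in the two groups.

**Corollary 1.** Under Assumption 1 and Conditions 1 and 2, if $\tau_{\rm o}=0$, then
$$\liminf_{n\to\infty}\mathbb P\{\Lambda^\star(p)\ge\hat\Lambda(p)\text{ for all }p\in(0,1]\}\ge1-\alpha.$$

### 4.3. Optimization for the confidence bounds

Finitely many quantile bounds correspond to a profile with masses $p_{zj}$ at finitely many points $t_{zj}$. Admissibility in the resample is then described by variables $\Delta_{ij}\ge0$ such that, in each group $z$,
$$\sum_j\Delta_{ij}=1,\qquad \sum_{i:Z_i=z}k_i(\Delta_{ij}-p_{zj})=0,$$
$$\sum_j\Delta_{ij}\,\sigma(\eta_i-t_{zj})\le\omega_i\le\sum_j\Delta_{ij}\,\sigma(\eta_i+t_{zj}).$$
The groupwise Charnes–Cooper transformation of Cui and Li (2025) turns (2) into one linear program. With a single quantile bound per group, the only change to their program is (3).

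## 5. Illustration

Suppose there are no covariates, $\pi_1=1/2$, and $Y\mid Z=z\sim\mathcal N(-\chi_z\theta,1)$ with $\theta>0$. The population bounds are $-2\theta\pm(b_1+b_0)$, where
$$b_z=\max_{T\sim\mu_z}\mathbb E\{K|N-b_z|\tanh(T/2)\},\qquad N\sim\mathcal N(0,1).\tag{8}$$
The maximum is over couplings of $T$ with $(N,K)$. Taking $K=1$ gives the limit of the ordinary interval, and taking $K$ Poisson gives the limit of the augmented one. At $\Lambda=1$ and $\delta=0.05$, the two solutions are approximately $0.12$ and $0.23$.

**Proposition 1.** In this example, the following statements hold.

1. At $\Lambda=1$, the ratio of the limiting widths of the augmented and ordinary intervals tends to infinity as the common $\delta\downarrow0$.
2. If $Y(1)=Y(0)=U=Y$, then $\tau_{\rm o}=0$ and the bounds under $\mu^\star$ are $[-4\theta,0]$. The error probability in Theorem 3 tends to exactly $\alpha$.
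3. For this confounder, intersect the population bounds of all robust marginal sensitivity models that hold. The width of the intersection, divided by $4\theta$, tends to infinity as $\theta\downarrow0$.

Thus the level in Theorem 3 is attained under actual confounding. In addition, imposing quantile bounds jointly can be arbitrarily more informative than imposing them one at a time.

## 6. Extensions and discussion

First, Condition 2 cannot simply be removed. Gaps in the outcome distribution can make the multipliers nonunique, and the bootstrap is known to fail for nondifferentiable functionals (Fang and Santos 2019). Here the failure can be severe.

**Proposition 2.** For all $\alpha,\gamma\in(0,1)$, there is a law with a binary outcome that satisfies Assumption 1, Condition 1 and $\mu^\star=\mu_{2,0}$, and has
$$\limsup_{n\to\infty}\mathbb P\{\tau_{\rm o}\le\mathrm U_\alpha(\mu_{2,0})\}<\gamma.$$

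The two programs in (3) coincide at $\delta=0$. Proposition 2 therefore also applies to the practical suggestion of Cui and Li (2025) to leave $\Lambda$ unenlarged. It does not conflict with their theorems, which require an enlargement.

Second, any outcome can be made to satisfy Condition 2 by adding independent $\mathcal N(0,\varepsilon^2)$ noise. This preserves Assumption 1, $\tau_{\rm o}$ and $\mu^\star$. It changes the population bounds by $O(\varepsilon)$ on $\mathcal K_M$, because the denominators in (2) are bounded away from zero there. Theorem 3 then applies for each fixed $\varepsilon>0$, although it gives no guarantee as $\varepsilon\to0$.

Finally, the results have three limitations. Exactness refers to the population value of (2), which we do not claim is the sharp identification bound. Uniformity is over profiles and confounders, with the observed-data law fixed. The guarantees concern population quantiles, so they do not replace the prediction statements of Cui and Li (2025) about sample quantiles.

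---

# Supplementary Material

## A1. Duality and continuity of the bounds

Let $H=1+|Y|+\|S\|$ and $\rho(\mu)=\sum_z\int(t\wedge1)\,d\mu_z(t)$. Condition 2 remains true given $(S,Z)$. We apply deterministic lemmas to random sequences by passing to almost surely convergent subsequences.

For $\vartheta=(m,\nu,\beta)$ and group $z$, define
$$R=\chi_z(Y-\nu^\top g)-m,\qquad c(u,\eta,t)=u_+\sigma(\eta+t)-u_-\sigma(\eta-t),$$
where $u_+$ and $u_-$ are the positive and negative parts of $u$. Maximizing over admissible weights, put
$$V_z(\vartheta)=\max\mathbb E_z(K\omega R)=\max_{T\sim\mu_z}\mathbb E_z\{Kc(R,\eta,T)\},$$
$$D_z(\nu)=\max\frac{\mathbb E_z\{K\omega\chi_z(Y-\nu^\top g)\}}{\mathbb E_z(K\omega)},\qquad D(\nu)=D_1(\nu)+D_0(\nu)=\max(A-\nu^\top G).$$
When the denominators are bounded away from zero, $D_z(\nu)$ is the unique root of $V_z$ in $m$.

**Lemma A1.** Assume Condition 1. Let $F$ be the population law with $K=1$ and $\mu$ proper, or with Poisson $K$ and $\mu_z\{\infty\}<1-e^{-1}$. Suppose $F_{nz}\to F_z$ weakly, the means of $KH$ converge to the limiting mean, $\beta_n\to\beta_0$, and $\mu_n\to\mu$.

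(a) At the limit and for large $n$, the denominators are bounded away from zero and $\mathcal T=\inf_\nu D(\nu)$.

(b) $V_{nz}\to V_z$ and $D_{nz}\to D_z$, locally uniformly in $(m,\nu)$.

(c) If $\rho(\mu)>0$, then $\mathcal T_n\to\mathcal T$. The minimizers of $D_n$ eventually exist and are bounded, and their limit points minimize $D$.

**Proof.** Let $\mathcal C_z$ be the set of vectors $\mathbb E_z\{K\omega(1,Y,g)\}$ over admissible weights. It is convex by mixing, and compact by tightness and uniform integrability. Its first coordinate is positive, since $\{K>0,\,T<\infty\}$ has positive probability under every coupling.

The support function of $\mathcal C_z$ is a transport value with cost $Kc(R,\eta,T)$, where $R$ is linear in $(1,Y,g)$. This cost is continuous and bounded by a multiple of $KH$. Glue any coupling to almost surely convergent couplings of the two marginal sequences. By uniform integrability, the expected cost changes by $o(1)$, uniformly in the coupling. Hence the support functions converge, and $\mathcal C_{nz}\to\mathcal C_z$ in Hausdorff distance. This proves (b) and the claim on denominators.

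Division by the first coordinate preserves compactness and convexity. The attainable pairs $(A,G)$ therefore form a compact convex set, and the minimax theorem gives (a).

By the score equation, the nominal weights have $G=0$. Let $\tau^0$ be their value of $A$. Let $(\tilde Y,\tilde g)$ be $(Y,g)$ centered at its nominal weighted mean in each group. With $d=\omega-q$,
$$(A-\tau^0,\,G)=\sum_z\chi_z\frac{\mathbb E_z\{Kd\,(\tilde Y,\tilde g)\}}{\mathbb E_z\{K(q+d)\}}.\tag{A1}$$
Take $T$ independent of $(S,Y,K)$ and $\omega=\sigma\{\eta\pm(T\wedge1)\}$, using the sign of $-\chi_z\nu^\top\tilde g$. Then $|d|\ge e^{-1}q(1-q)(T\wedge1)$. By Condition 1(ii), these weights satisfy
$$-\nu^\top G\ge c_0\,\rho(\mu)\,\|\nu\|,\tag{A2}$$
where $c_0>0$ does not depend on $\mu$ or $\nu$. Thus $D$ is coercive when $\rho(\mu)>0$, and (c) follows from (b) and convexity. ∎

## A2. Proof of Theorem 1

First, we prove convergence. The counts are independent of the data, and any two of them converge jointly to independent Poisson variables. A mean and variance calculation shows that the empirical law of $(S_i,Y_i,k_i)$ in group $z$ converges weakly in probability to the Poisson-weighted population law. The mean of $k_iH_i$ converges by Chebyshev's inequality, and $\hat\beta_{\mathsf b}\to\beta_0$.

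Lemma A1 now gives $\hat\tau^{\rm aug}_{\mathsf b}(\mu_{\Lambda_n,\delta_n})\to\bar\tau^{\rm Poi}(\mu_{\Lambda,\delta})$ in joint probability. By Markov's inequality, every fixed conditional quantile has the same limit. The lemma also gives the limit of $\hat\tau$.

Second, we treat the integer constraints. The Shapley–Folkman lemma (Starr 1969) states that a point in a sum of convex hulls of subsets of $\mathbb R^p$ has a representation with all but $p$ summands in the original sets. Take a feasible point of the relaxed program with each quota raised by $p=\dim(g)+3$ units. Apply the lemma in each group to
$$\sum_i(k_i\omega_i,\ k_i\omega_iY_i,\ k_i\omega_ig_i,\ \Delta_i).$$
We obtain the same $(A,G)$ with at most $p$ fractional $\Delta_i$ per group. Setting these to zero gives an integer solution that meets the original quota. The integer value thus lies between two relaxed values with the same limit.

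Third, we prove (4). Take weights admissible for $\delta/(1-e^{-1})$ and draw $K$ independently. On $\{K=0\}$, reset $T=\log\Lambda_z$ and $\omega=q$. Now $T=\infty$ with probability $\delta_z$, and $(A,G)$ is unchanged. This gives the first inequality. The second holds because increasing $\delta$ enlarges the admissible set.

Finally, assume Condition 2 and increase $\delta_z$ to $\delta_z'<1$. Let $\nu'$ minimize the new dual function $D'$. Let $\omega$ attain the old $D_z(\nu')$, so that $\mathbb E_z(\omega R)=0$ with $m=D_z(\nu')$. On a randomly chosen part of $\{T<\infty\}$ of probability $\delta'_z-\delta_z$, set $T=\infty$ and $\omega=\mathbb 1(R>0)$. The old weights there lie in $(0,1)$, and $R\ne0$ almost surely, so $\mathbb E_z(\omega R)$ becomes positive. Hence $\min D'=D'(\nu')>D(\nu')\ge\inf D$. ∎

## A3. Proof of Theorem 2

In this section $K=1$. Let $\mathcal I$ be the set of nondecreasing functions $f:[0,\infty]\to[0,\infty]$ with $f(0)=0$, and define
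$$\Phi_f(u,\eta)=\sup_t\{c(u,\eta,t)-f(t)\}.$$
In $u$, this function is convex, 1-Lipschitz, zero at zero, and at least $qu$.

For a continuous cost whose absolute value is bounded by a continuous integrable function of one argument, Kantorovich duality holds and both optima are attained (Villani 2009, Theorem 5.10). Since $c$ is nondecreasing in $t$, taking $c$-transforms makes the potential on $[0,\infty]$ nondecreasing, and we may subtract its value at zero. Therefore, for both population and empirical laws,
$$V_z(\vartheta)=\min_{f\in\mathcal I}\Big\{\mathbb E_z\Phi_f(R,\eta)+\int f\,d\mu_z\Big\}.\tag{A3}$$

The proof rests on two lemmas.

**Lemma A2.** Assume Conditions 1 and 2. Consider the population problem at a proper $\mu$ and $\vartheta=(m,\nu,\beta_0)$, and let $f$ attain (A3).

(a) Every maximizer of $\mathbb E_z(\omega R)$ satisfies $\omega=\partial_u\Phi_f(R,\eta)$ almost surely.

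(b) Let $\vartheta_n\to\vartheta$ and $\mu_n\to\mu$. The corresponding population maximizers satisfy $\mathbb E_z|\omega_n-\omega|\to0$. If $f_n\in\mathcal I$ and
$$\mathbb E_z\Phi_{f_n}(R_n,\eta_n)+\int f_n\,d\mu_{nz}\to V_z(\vartheta),$$
then $\Phi_{f_n}(R_n,\eta_n)\to\Phi_f(R,\eta)$ in $L_2$.

(c) If $\rho(\mu)>0$, then $D$ has a unique minimizer.

**Proof.** We use the fact that two convex functions on $\mathbb R$ that share a subgradient at each point of a dense set differ by a constant. Indeed, their derivatives agree wherever both exist.

(a) Let $(T,\omega)$ be optimal. For every $u$, we have $\Phi_f(u,\eta)\ge c(u,\eta,T)-f(T)\ge\omega u-f(T)$. Equality of the primal and dual values forces
$$\Phi_f(R,\eta)=c(R,\eta,T)-f(T)=\omega R-f(T)\quad\text{almost surely}.\tag{A4}$$
So $\omega$ is a subgradient at $R$. Given $S$, the residual $R$ has no atoms, and it therefore avoids the countably many kinks.

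(b) The laws of $(S,Y,T_n,\omega_n)$ are tight, and by Lemma A1(b) every limit point is optimal. By (a), its weight is a fixed function $\omega(S,Y)$. The law of $(S,Y)$ does not depend on $n$. Approximating this function in $L_1$ by continuous functions therefore gives $\mathbb E_z|\omega_n-\omega|\to0$.

For the potentials, start from the optimal $(T,\omega)$ and choose $T_n'\sim\mu_{nz}$ with $T_n'\to T$ almost surely. The nonnegative variables
$$\Gamma_n=\Phi_{f_n}(R_n,\eta_n)+f_n(T'_n)-c(R_n,\eta_n,T'_n)$$
have means tending to zero. From any subsequence, extract a further one along which $\Gamma_n\to0$ almost surely. Then, for every $u$,
$$\Phi_{f_n}(u,\eta_n)-\Phi_{f_n}(R_n,\eta_n)\ge c(u,\eta_n,T_n')-c(R_n,\eta_n,T_n')-\Gamma_n\ge\omega(u-R)+o(1).$$
Fix $S$ outside a null set. The functions $\Phi_{f_n}(\cdot,\eta_n)$ are 1-Lipschitz and vanish at zero, so they are relatively compact. By the last display, each limit point shares a subgradient with $\Phi_f(\cdot,\eta)$ at almost every value of $R$ given $S$. These values are dense by Condition 2, so the limit is $\Phi_f(\cdot,\eta)$. Dominated convergence completes (b).

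(c) Let $\nu$ and $\nu'$ minimize $D$. A solution of (2) has $G=0$ and $A=\min D$, so it attains both $D(\nu)$ and $D(\nu')$. Work in a group with $\mu_z\{0\}<1$. Let $R,R'$ be the residuals at the two roots, and let $f,f'$ be optimal in (A3). The same pair $(T,\omega)$ satisfies (A4) for both. Write $R'=R+h$, where $h$ is an affine function of $g$.

Fix $S$ outside a null set, and put $a_\pm(t)=|\sigma(\eta\pm t)-q|$. Define
$$\Psi_f(u)=\Phi_f(u,\eta)-qu=\sup_t\{u_+a_+(t)+u_-a_-(t)-f(t)\}.$$
The functions $\Psi_f(u)$ and $\Psi_{f'}(u+h)$ share subgradients on a dense set, and both have minimum zero. They are therefore equal, and their convex conjugates satisfy
$$\Psi_{f'}^*(a)=\Psi_f^*(a)+ah.\tag{A5}$$

Suppose $q\le1/2$. For $t>0$, direct calculation gives
$$\frac1{a_+(t)}=\frac1{a_-(t)}-\frac{1-2q}{q(1-q)}.$$
Hence $a_+$ is a convex function of $a_-$ with a positive finite derivative.

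Since $f(t)<\infty$ for some $t>0$, we have $\Psi_f(u)\to\infty$ as $|u|\to\infty$. By Condition 2, we can choose a realization $(R,T)=(u,t)$ that satisfies (A4) for both potentials and has $u>0$, $u+h>0$ and $\Psi_f(u)>0$. In particular, $t>0$. Let $\lambda>0$ be the derivative of $a_+$ with respect to $a_-$ at this point. For all $t'$,
$$f(t')-f(t)\ge u\{a_+(t')-a_+(t)\}\ge u\lambda\{a_-(t')-a_-(t)\}.$$
Thus $t$ attains the supremum defining $\Psi_f$ both at $u$ and at $-u\lambda$. It follows that
$$\Psi_f^*\{a_+(t)\}=f(t)=\Psi_f^*\{-a_-(t)\}.$$
The same holds for $f'$, with $u+h$ in place of $u$. By (A5), $\{a_+(t)+a_-(t)\}h=0$, so $h=0$.

For $q>1/2$, interchange $a_+$ and $a_-$ and use a large negative $u$. Hence $h=0$ almost surely in the group, and Condition 1(ii) gives $\nu=\nu'$. ∎

**Lemma A3.** Under Condition 1, the functions $\Phi_f(R,\eta)$, with $f\in\mathcal I$ and $\vartheta$ in a bounded set, form a Donsker class in each group.

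**Proof.** These functions are $CH^2$-Lipschitz in $\vartheta$, and $|R|+|\eta|\le CH$. For small $\varepsilon>0$, take the grid $x_j=(1+\varepsilon)^j-1$ for $0\le j\le J$, where $J$ is the first index with $x_J\ge1/\varepsilon$. Then $J=O\{\varepsilon^{-1}\log(1/\varepsilon)\}$.

First round $t$ down to the grid. This does not increase $f(t)$. It changes $c$ by at most $\varepsilon|R|(1+|\eta|)$, because
$$(1+t)\,\sigma'(\eta\pm t)\le1+|\eta|,\qquad \sigma(|\eta|-x_J)\le\frac{1+|\eta|}{1+x_J}.$$

Next round each $f(x_j)$ up to the grid, or to $\infty$ if it exceeds $x_J$. A maximizing grid point has $f(x_j)\le|R|$. The maximum therefore changes by at most $\varepsilon(1+|R|)$ if $|R|\le1/\varepsilon$, and by at most $|R|\le\varepsilon R^2$ otherwise.

There are at most $4^{J+1}$ rounded nondecreasing functions. Combining them with an $\varepsilon$-net for $\vartheta$ gives brackets of width $C\varepsilon H^2$, whose number has logarithm $O\{\varepsilon^{-1}\log(1/\varepsilon)\}$. Since $\mathbb EH^4<\infty$, the $L_2$ bracketing integral is finite. This implies the Donsker property (van der Vaart and Wellner 1996, Theorem 2.5.6). ∎

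**Proof of Theorem 2.** Let $(F_n,\beta_n)$ be the law and fit from either the resample or the sample, with $k_i=1$ in the latter case. Write $F_{nz}h$ for an empirical mean and $F_zh$ for a population mean. Probability is joint over the data and the counts.

We use two standard facts. The logistic fit satisfies
$$\beta_n-\beta_0=\frac1n\sum_ik_i\ell(O_i)+o_{\mathbb P}(n^{-1/2}).$$
Also, over a Donsker class, the bootstrap empirical process converges conditionally in probability to the same Gaussian limit as the empirical process (van der Vaart and Wellner 1996, Theorem 3.6.1). Thus $\sqrt n(F_{nz}-F_z)$ is bounded in probability and asymptotically $L_2$-equicontinuous on such a class.

*Step 1: the case $\rho(\mu)>0$.* Let $\hat D_n$ and $D_n$ be the empirical and population dual functions at $\mu_n$. By Lemmas A1 and A2(c), their minimizers $\hat\nu_n$ and $\nu_n$ converge to the unique $\nu$. Moreover,
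$$(\hat D_n-D_n)(\hat\nu_n)\le\min\hat D_n-\min D_n\le(\hat D_n-D_n)(\nu_n).\tag{A6}$$
It suffices to expand $\hat D_n-D_n$ at an arbitrary $\tilde\nu$ tending to $\nu$ in probability.

Fix a group, and let $\hat m=\hat D_{nz}(\tilde\nu)$ and $\tilde m=D_{nz}(\tilde\nu)$. Put $\hat\vartheta=(\hat m,\tilde\nu,\beta_n)$ and $\tilde\vartheta=(\tilde m,\tilde\nu,\beta_0)$. Both converge to $(D_z(\nu),\nu,\beta_0)$. The empirical and population transport values at $\mu_n$ satisfy $\hat V(\hat\vartheta)=V(\tilde\vartheta)=0$.

Let $\hat f$ and $\tilde f$ attain (A3) for $\hat V(\hat\vartheta)$ and $V(\hat\vartheta)$, respectively. With both potentials evaluated at $\hat\vartheta$,
$$(F_{nz}-F_z)\Phi_{\hat f}\le\hat V(\hat\vartheta)-V(\hat\vartheta)\le(F_{nz}-F_z)\Phi_{\tilde f}.$$
By Lemmas A1(b) and A3, both potentials are asymptotically optimal for the limiting population problem. By Lemma A2, both converge in $L_2$ to $\Phi_z$. Equicontinuity gives
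$$-V(\hat\vartheta)=(F_{nz}-F_z)\Phi_z+o_{\mathbb P}(n^{-1/2}).\tag{A7}$$

Now write admissible weights as $\sigma(\eta+W)$ with $|W|\le T$. The allowed $W$ do not depend on $\vartheta$. The map $(m,\beta)\mapsto\mathbb E_z\{\sigma(\eta+W)R\}$ has locally bounded second derivatives, uniformly in $W$. The difference $V(\hat\vartheta)-V(\tilde\vartheta)$ lies between the increments of this map at the two maximizing $W$. By Lemma A2(b), both gradients converge to $(-\kappa_z,\dot V_z)$. Hence
$$V(\hat\vartheta)=-\kappa_z(\hat m-\tilde m)+\dot V_z^\top(\beta_n-\beta_0)+o_{\mathbb P}(|\hat m-\tilde m|+n^{-1/2}).$$
Together with (A7), this yields
$$\hat m-\tilde m=\kappa_z^{-1}\{(F_{nz}-F_z)\Phi_z+\dot V_z^\top(\beta_n-\beta_0)\}+o_{\mathbb P}(n^{-1/2}).$$
Summing over $z$ and using (A6) proves (6).

*Step 2: the case $\rho(\mu)=0$.* Write $\rho=\rho(\mu_n)\to0$, $\hat\tau=\mathcal T(F_n,\beta_n,\mu_n)$ and $\bar\tau=\bar\tau(\mu_n)$. Let $\hat\tau^0$ be the empirical value of $A$ at the nominal weights. A Taylor expansion gives (6) for $\hat\tau^0-\tau^0$. It remains to show, for $\rho>0$, that
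$$\hat\tau-\bar\tau=\hat\tau^0-\tau^0+o_{\mathbb P}(n^{-1/2}).\tag{A8}$$

For $d=\sigma(\eta+W)-\sigma(\eta)$, both $|d|$ and $|\partial d/\partial\eta|$ are at most $T\wedge1$. Hölder's inequality gives
$$\mathbb E_z\{(T\wedge1)H^j\}\le C\rho^{1-j/r},\qquad j=1,2.\tag{A9}$$
By (A1), all admissible weights have $|A-\tau^0|\le C\rho^{1-1/r}$. Comparing $D_n(\nu_n)\le D_n(0)$ with (A2) shows that $\|\nu_n\|=O(\rho^{-1/r})$. Under $F_n$, the nominal weights are also balanced, (A9) holds with an $O_{\mathbb P}(1)$ constant, and (A2) holds with $c_0/2$ with probability tending to one. Thus $\|\hat\nu_n\|=O_{\mathbb P}(\rho^{-1/r})$.

*Step 3: the lower bound in (A8).* We transfer a population solution $(T,W)$ of (2) to the sample. In each group, write $T$ as a nonincreasing function of a uniform variable $\xi$. Independently attach $(\xi_i,W_i)$ to each original unit, drawn from its conditional law given the observed variables.

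Choose $1/2<\gamma<\gamma'<1-2/r$ and a constant $L$. Under $F_n$, reset $(T,W)$ to zero with probability
$$\lambda(\xi)=\min\{1,\ Ln^{-1/2}\xi^{-\gamma}\}.$$
The functions $v^{\gamma-1}\mathbb 1(\xi\le v)$, for $0<v\le1$, form a VC class with a square-integrable envelope, so they are Donsker. For large $L$, the event
$$|F_{nz}(\xi\le v)-v|\le\tfrac12Ln^{-1/2}v^{1-\gamma}\quad\text{for all }v\text{ and }z$$
therefore has limiting probability arbitrarily close to one.

On this event, the mass retained in $\{\xi\le v\}$ is at most $v$. It is zero if $\lambda(v)=1$. Otherwise, its population counterpart is at most $v-Ln^{-1/2}v^{1-\gamma}$, and integration by parts bounds the empirical error by $Ln^{-1/2}v^{1-\gamma}$. The new strengths are thus stochastically dominated by $\mu_{nz}$, and the new weights are admissible.

In passing from the population solution to these weights, the moments $\mathbb E_z\{d(1,Y,g)\}$ change for three reasons.

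- Sampling contributes $O_{\mathbb P}(n^{-1/2}\rho^{1/2-1/r})$, by Chebyshev's inequality and (A9).
- Replacing $\beta_0$ by $\beta_n$ contributes $O_{\mathbb P}(n^{-1/2}\rho^{1-2/r})$, by (A9).
- Resetting contributes $O_{\mathbb P}(n^{-1/2}\rho^{1-\gamma'-1/r})$, by Markov's inequality and Hölder's inequality for $\xi^{-\gamma}H(T\wedge1)$.

Since $r>4$, all three terms are $o_{\mathbb P}(n^{-1/2}\rho^{1/r})$. The nominal moments change by $O_{\mathbb P}(n^{-1/2})$, but their effect on (A1) carries a factor $O(\rho^{1-1/r})$. The new weights therefore have
$$A-\hat\tau^0=\bar\tau-\tau^0+o_{\mathbb P}(n^{-1/2}),\qquad G=o_{\mathbb P}(n^{-1/2}\rho^{1/r}).$$
The inequality $\hat\tau=\hat D_n(\hat\nu_n)\ge A-\hat\nu_n^\top G$ gives the lower bound.

*Step 4: the upper bound in (A8).* Let $R_z$, $f_z$ and $d$ belong to the population optimum at $\nu_n$, and let $\Psi_z=\Phi_{f_z}(R_z,\eta)-qR_z$. Then $|R_z|\le C\rho^{-1/r}H$, and (A4) gives $0\le\Psi_z\le dR_z$. By (A9), $\|\Psi_z\|_2=O(\rho^{1/2-2/r})=o(1)$. Also,
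$$B_z:=F_z\Psi_z+\int f_z\,d\mu_{nz}=\mathbb E_z(dR_z)=-F_z(qR_z)=o(1).$$

Let $\hat q+\hat d$ solve the empirical problem, with expectations denoted by $\hat{\mathbb E}_z$. Evaluate $\hat d$ at $\beta_0$ instead of $\beta_n$, and use the definition of $\Psi_z$. This gives
$$\hat{\mathbb E}_z(\hat dR_z)\le F_{nz}\Psi_z+\int f_z\,d\mu_{nz}+O_{\mathbb P}(n^{-1/2}\rho^{1-3/r})=B_z+o_{\mathbb P}(n^{-1/2}).$$
Moreover, $F_{nz}(\hat qR_z)+B_z=O_{\mathbb P}(n^{-1/2}\rho^{-1/r})$ and $|\hat{\mathbb E}_z\hat d|\le\rho$. Since the empirical solution is balanced,
$$\begin{aligned}\hat\tau-\bar\tau&=\sum_z\frac{\hat{\mathbb E}_z\{(\hat q+\hat d)R_z\}}{\hat{\mathbb E}_z(\hat q+\hat d)}\le\sum_z\frac{F_{nz}(\hat qR_z)+B_z}{F_{nz}\hat q}+o_{\mathbb P}(n^{-1/2})\\&=\sum_z\left\{\frac{F_{nz}(\hat qR_z)}{F_{nz}\hat q}-\frac{F_z(qR_z)}{F_zq}\right\}+o_{\mathbb P}(n^{-1/2}).\end{aligned}$$
Both sets of nominal weights are balanced, so the last sum equals $\hat\tau^0-\tau^0$. This proves (A8).

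*Step 5: coverage.* The function $\phi_\mu$ is square integrable. It is not constant given $(S,Z)$, because $\Phi_z$ has slope at least $q>0$ at positive residuals. By (6) and the bootstrap central limit theorem,
$$\mathrm U_\alpha(\mu_n)=\hat\tau(\mu_n)+z_{1-\alpha}\{\operatorname{Var}(\phi_\mu)/n\}^{1/2}+o_{\mathbb P}(n^{-1/2}),$$
where $z_{1-\alpha}$ is the standard normal quantile. The error probability thus tends to $\alpha$ along every convergent sequence of profiles in $\mathcal K_M$. Compactness gives (7). ∎

## A4. Proof of Theorem 3 and Corollary 1

If $\mu\preceq\mu'$, any $T\sim\mu_z$ can be coupled with some $T'\sim\mu'_z$ so that $T\le T'$. Hence $\mathrm U_\alpha(\mu)\le\mathrm U_\alpha(\mu')$ for every data set.

The true weights are admissible for $\mu^\star$, so (1) gives $\tau_{\rm o}\le\bar\tau(\mu^\star)$. Every model that holds has $\mathrm U_\alpha(\mathcal M)\ge\mathrm U_\alpha(\mu^\star)$. The error event in Theorem 3 is therefore contained in $\{\bar\tau(\mu^\star)>\mathrm U_\alpha(\mu^\star)\}$, and (7) applies.

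For the corollary, apply the theorem to $Y$ and to $-Y$ at level $\alpha/2$. Whenever $\Lambda^\star(p)$ is finite, $\mu^\star\preceq\mu_{\Lambda^\star(p),1-p}$. On the simultaneous coverage event, all the corresponding intervals contain zero, so $\hat\Lambda(p)\le\Lambda^\star(p)$ for every $p$. ∎

## A5. Proof of Propositions 1 and 2

**Proof of Proposition 1.** Here $\eta=0$ and $c(u,0,t)=\{u+|u|\tanh(t/2)\}/2$. Setting $V_z=0$ and $m=b_z-\theta$ gives (8).

For part 1, let $L_\delta(B)$ be the largest value of $\mathbb E(B\mathbb 1_E)$ over events $E$ of probability $\delta$. By (8), the ordinary solution is at most $L_\delta(|N|)/(1-\delta)$, and the Poisson solution is at least $L_\delta(K|N|)/2$. Fix $k$ and let $p_k=\mathbb P(K\ge k)$. For $\delta\le p_k$,
$$L_\delta(K|N|)\ge k\,p_k\,L_{\delta/p_k}(|N|).$$
Since $L_\delta(|N|)\sim\delta\sqrt{2\log(1/\delta)}$, the ratio of widths has limit inferior at least $k/2$. This holds for every $k$.

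For part 2, we have $\operatorname{logit}e_\star=-2\theta Y$. In group $z$, put $R=\chi_zY\sim\mathcal N(-\theta,1)$. Then $\omega^\star=\sigma(2\theta R)$ and $T^\star=2\theta|R|$. The strength increases with $|R|$, so the true weight maximizes $\mathbb E_z(\omega R)$ by the rearrangement inequality. The product of $\sigma(2\theta u)$ and the density of $R$ is even in $u$, so the maximum is zero. Thus $b_z=\theta$ and $\bar\tau(\mu^\star)=\tau_{\rm o}$. The error event in Theorem 3 equals $\{\bar\tau(\mu^\star)>\mathrm U_\alpha(\mu^\star)\}$, whose probability tends to $\alpha$.

For part 3, the independent coupling in (8) gives
$$b_z\ge\mathbb E|N|\cdot\max\{\delta_z,\ \tanh(\tfrac12\log\Lambda_z)\}.$$
Suppose $b_z=O(\theta)$ along a sequence of models that hold, with $\theta\to0$. Then $\delta_z\to0$ and $\log\Lambda_z\le C\theta$. But such a model requires $\delta_z\ge\mathbb P(2|N-\theta|>C)$, which is bounded away from zero. This is a contradiction. All the intervals have the same center, so the claim follows. ∎

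**Proof of Proposition 2.** Let $X$ be uniform on $\{1,\ldots,J\}$, let $g$ contain $J-1$ stratum indicators, and let $S=(1,g)$. Let $Y(1)=Y(0)=U\sim\text{Bernoulli}(1/2)$ be independent of $X$, and set $e_\star=(2-U)/3$. Then $\beta_0=0$, $T^\star=\log2$ and $\tau_{\rm o}=0$.

In the resample, use the weights $|Z_i-\sigma(\hat\beta_{\mathsf b}^\top S_i+\operatorname{logit}e_{\star i})|$. They are at their upper limits when $Y_i=Z_i$, and at their lower limits otherwise. Let $A$ be the resulting outcome contrast, and $G_j$ the contrast in the share of stratum $j$.

For any $v\in[-1/5,1/5]^J$, the weighted mean of $Y-v_X$ in each group is within $1/5+o_{\mathbb P}(1)$ of $1/2$. It therefore separates the values of $Y-v_X$ with $Y=1$ from those with $Y=0$. Hence these weights attain the dual function at the multiplier corresponding to $v$. Minimizing over $v$ gives, with probability tending to one,
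$$\hat\tau_{\mathsf b}(\mu_{2,0})\le A-\frac15\sum_{j=1}^J|G_j|.$$

Since $e_\star(1-e_\star)=2/9$, Taylor expansion gives, up to $o_{\mathbb P}(n^{-1/2})$,
$$A=\frac9{2n}\sum_ik_i(Z_i-e_{\star i})(Y_i-\tfrac12),$$
$$G_j=\frac9{2n}\sum_ik_i\{\mathbb 1(X_i=j)-\tfrac1J\}\{Z_i-e_{\star i}-\tfrac89(Z_i-\tfrac12)\}.$$
The last factor is independent of $X_i$ and has variance $2/81$. Resampling doubles the limiting covariance. Thus $\sqrt nA$ converges to $\tfrac32N_0$, jointly with the convergence of $\sqrt nG_j$ to $J^{-1/2}(N_j-\bar N)$. Here $N_0,\ldots,N_J$ are independent standard normal variables and $\bar N$ is the mean of $N_1,\ldots,N_J$.

If $\mathrm U_\alpha\ge0$, then $\hat\tau_{\mathsf b}\ge0$ has conditional probability at least $\alpha$. By Markov's inequality,
$$\limsup_{n\to\infty}\mathbb P\{\mathrm U_\alpha(\mu_{2,0})\ge0\}\le\frac1\alpha\,\mathbb P\Big\{\tfrac32N_0\ge\frac1{5\sqrt J}\sum_{j=1}^J|N_j-\bar N|\Big\}.$$
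The right-hand side tends to zero as $J\to\infty$. ∎
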